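# Strongest Local and Multicommodity Formulations for the Steiner Tree Problem with Revenues, Budget and Hop Constraints

Claude

*Autonomous unpublished manuscript*

For the Steiner tree problem with revenues, budget and hop constraints, the linear relaxation of the Garcia-Gouveia Hop model is known to dominate that of the Miller-Tucker-Zemlin model. This article shows that it dominates every local formulation that is valid on all instances. Local means that the constraints are convex and can be written from the tree of non-backtracking walks leaving a vertex, with any number of auxiliary variables on vertices, arcs, walks or trees. We then introduce a non-backtracking flow formulation. It dominates every multicommodity formulation whose blocks are local, share only the hop-indexed arc variables, and remain valid for several destinations lying in distinct branches. It has the same order of size as the layered graph flow model, and its bound is better by a factor $\Omega(n^{0.013})$ on a family of $n$-vertex instances with growing hop limit. Finally, we determine for every graph the worst factor by which the Garcia-Gouveia Hop relaxation can violate the connectivity constraints.

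**Keywords:** Steiner tree problem; hop constraints; budget; linear relaxation; layered graph; graph cover

## 1. INTRODUCTION

A network design problem usually admits many integer programming formulations, and these are traditionally compared two at a time through their linear relaxations. This article compares one formulation with a whole class, for the *Steiner Tree Problem with Revenues, Budget and Hop Constraints* (STPRBH). Let $G=(V,E)$ be a simple connected graph with $n\ge2$ vertices and root $1$. Edges have costs $c_{ij}\ge0$ and vertices have revenues $r_i\ge0$, with $r_1=0$. Given a budget $b$ and a hop limit $h\ge2$, the STPRBH asks for a tree of maximum revenue that contains the root, costs at most $b$ and has depth at most $h$.

Costa et al. [4] adapted to this problem the Dantzig-Fulkerson-Johnson (DFJ) constraints, the Miller-Tucker-Zemlin (MTZ) constraints, and the Garcia-Gouveia Hop (GG-Hop) model [9]. Their main theoretical result is that GG-Hop dominates a lifted MTZ model. They left open the comparison between GG-Hop and the connectivity and path constraints of the directed DFJ model.

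Later work has followed two directions. The first seeks smaller models. Sinnl and Ljubić [16] assign depths to vertices, Jabrayilov and Mutzel [12] use partial ordering variables, and Jabrayilov [11] compares the two approaches. The result closest to ours is due to Fortz et al. [6], who proved for the Steiner tree problem with hop constraints that a general model with hop-indexed vertex variables is implied by a model with hop-indexed arc variables.

The second direction seeks stronger models. Gouveia [8] introduced hop-dependent multicommodity flows. Gouveia et al. [10] strengthened them by imposing directed cuts, or equivalently flows, in a layered graph (see also [14]). To our knowledge, theirs is the strongest model in the literature with $O(hn|E|)$ variables and constraints. Larger Steiner tree models, based on path variables or on lift-and-project, are studied in [5, 7, 15].

We obtain results in both directions.

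1. GG-Hop dominates every valid local formulation (Proposition 3). The class, defined in Section 2.2, contains the lifted MTZ model, the basic assignment and partial ordering models, and GG-Hop itself. Unlike the results of [4] and [6], this one places no restriction on the meaning or the number of the auxiliary variables.
2. A new non-backtracking flow formulation dominates every multicommodity formulation with valid local blocks, as defined in Section 2.3 (Proposition 4). The layered graph model is one of these. On a family of instances with growing hop limit, its bound exceeds the new one by a factor $\Omega(n^{0.013})$ (Proposition 7).
3. GG-Hop implies the DFJ path constraints, and it implies the connectivity constraints up to a factor that we determine exactly for every graph (Proposition 8). This answers the question of [4].

Several of our tools come from other areas. Vontobel and Koetter [17] described the points of a decoding relaxation as averages of integer solutions on finite graph covers. The fact that local rules cannot distinguish a graph from its covers goes back to Angluin [2], and related invariance properties of linear relaxations appear in [3]. Forbidding immediate returns is the classical 2-cycle elimination of routing problems (see, e.g., [1]). Proposition 7 builds on the set systems of Zosin and Khuller [18] and of Li and Laekhanukit [13].

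Section 2 defines the formulations and Section 3 proves the dominance results. Section 4 compares the bounds quantitatively, and conclusions follow in Section 5.

## 2. FORMULATIONS

Let $A$ contain both orientations of every edge, except the arcs entering the root, and let $H=G-1$. A tree is *admissible* if it is an arborescence rooted at 1, has depth at most $h$, and has no vertex of zero revenue at depth $h$. Some optimal solution is admissible. A *branch* consists of an arc leaving the root and everything below it. A walk is *non-backtracking* if it never follows an arc $(i,j)$ immediately by $(j,i)$.

### 2.1. Garcia-Gouveia Hop Formulation

The *hop vector* $X=(x^p_{ij})$ of a tree has $x^p_{ij}=1$ if the tree contains $(i,j)$ and $j$ has depth $p$, and $x^p_{ij}=0$ otherwise. We call $p$ the *position* of the arc. For all variables indexed by positions, arcs leaving the root have only position 1, and the other arcs have only positions $2,\dots,h$. Missing variables are zero. We use the abbreviations $x_{ij}=\sum_p x^p_{ij}$ and $y_i=\sum_l x_{li}$. The linear relaxation of GG-Hop is the following.

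**Garcia-Gouveia Hop (GG-Hop) formulation**

$$\text{Maximize}\ \sum_{i\ne1} r_iy_i\quad\text{subject to}\quad\sum_{(i,j)\in A}c_{ij}x_{ij}\le b,\quad X\ge 0,$$

$$y_i\le1,\qquad i\ne1, \tag{1}$$

$$x^p_{ij}\le\sum_{l\ne j}x^{p-1}_{li},\qquad (i,j)\in A,\ i\ne1,\ p=2,\dots,h, \tag{2}$$

$$x^h_{li}=0,\qquad (l,i)\in A,\ r_i=0. \tag{3}$$

Let $P(G)$ be the polytope of nonnegative vectors satisfying (1)–(3). All formulations below share the objective and the budget constraint, and we leave both out when comparing them. One formulation *dominates* another if, on every instance, the projection of its relaxation onto $X$ is contained in that of the other. The bounds are then ordered for every budget, and under any side constraints on $X$. A model that uses only $x_{ij}$ and $y_i$ is read through the abbreviations above.

### 2.2. Local Formulations

We record the data as labels on $H$. Each edge carries its cost. Each vertex $i$ carries $r_i$, and either $c_{1i}$ or the information that it is not adjacent to the root.

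A *figure* of a labelled graph is a homomorphism into it from a tree on a vertex set $\{1,\dots,t\}$. Vertices, arcs, walks and stars are figures. An *assignment* $\omega$ gives a real number $\omega(\varphi,\lambda)$ to every figure $\varphi$ and every $\lambda$ in a fixed index set. These numbers are the variables of a formulation. They include the hop vector, with $x^p_{ij}$ attached to the arc $(i,j)$ of $H$ and $x^1_{1i}$ attached to the vertex $i$. A label-preserving homomorphism $g$ pulls assignments back through $(g^*\omega)(\varphi,\lambda)=\omega(g\circ\varphi,\lambda)$.

The *view* $U_i$ from a vertex $i$ is the possibly infinite tree whose nodes are the non-backtracking walks of $H$ starting at $i$. It is rooted at the trivial walk, and each walk is adjacent to its extensions by one edge. The homomorphism $\eta_i:U_i\to H$ sends a walk to its last vertex, and $U_i$ inherits its labels through $\eta_i$.

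A *local formulation* associates with every rooted labelled tree $U$ a convex set $C(U)$ of assignments on $U$, in a way that is invariant under isomorphisms of rooted labelled trees. Its relaxation on $G$ consists of the assignments $\omega$ on $H$ such that

$$\eta_i^*\omega\in C(U_i),\qquad i\ne1. \tag{4}$$

It *accepts* $X$ if some such $\omega$ has hop vector $X$. The accepted vectors form a convex set. The formulation is *valid* if, on every instance, it accepts the hop vector of every admissible tree.

Thus a constraint may follow walks of any length and sum over neighbours, with coefficients depending on $h$, on degrees and on labels. It need not be linear. It may not test whether two different non-backtracking walks end at the same vertex, and it may not depend on $n$ or $b$. The following formulations are local and valid.

- GG-Hop, with or without inequalities (43), (44) and (46) of [4].
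- The MTZ model of [4] with all its liftings. The potential $u_i$ is attached to $i$ and is set to the depth of $i$, or to zero outside the tree.
- The basic assignment and partial ordering models, as stated in [11, 12]. Their root variables are constants.
- Any extension of these by valid constraints on a vertex, an arc or a star. Such constraints may use new variables, such as linearized products $u_ix_{ij}$, subtree heights or subtree sizes.

The DFJ connectivity constraints are not local. Neither is a single-commodity flow with capacities $(n-1)x_{ij}$.

### 2.3. Multicommodity Formulations

A multicommodity model has one block of variables and constraints for each destination. To describe blocks, we add to the labels a mark on the vertices of a set $M\subseteq V\setminus\{1\}$. A tree is *$M$-simple* if no branch contains two marked vertices. A *valid block* is a local formulation that, on every marked instance, accepts the hop vector of every $M$-simple admissible tree.

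A *multicommodity formulation* imposes, for each $k\ne1$, a valid block with $M=\{k\}$. The blocks share only $X$. The usual flow blocks are valid, with or without position indices, because the paths from the root to the marked vertices of an $M$-simple tree are arc-disjoint. A valid local formulation is also a valid block that ignores the marks.

Consider the following constraints on a flow $f=(f^p_{ij})$, where $f^{h+1}=0$:

$$0\le f^p_{ij}\le x^p_{ij},\qquad (i,j)\in A,\ p=1,\dots,h, \tag{5}$$

$$f^p_{li}=x^p_{li},\quad f^p_{ij}=0,\qquad i\in M,\ (l,i),(i,j)\in A,\ p=1,\dots,h, \tag{6}$$

$$\sum_l f^p_{li}=\sum_j f^{p+1}_{ij},\qquad i\notin M\cup\{1\},\ p=1,\dots,h, \tag{7}$$

$$f^p_{ij}\le\sum_{l\ne j}f^{p-1}_{li},\qquad (i,j)\in A,\ i\ne1,\ p=2,\dots,h. \tag{8}$$

They are local. In an $M$-simple admissible tree, they are satisfied by the sum of the hop vectors of the paths from the root to the marked vertices.

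**Layered Flow (LF) formulation.** Add to GG-Hop, for each $k\ne1$, a flow satisfying (5)–(7) with $M=\{k\}$.

**Non-Backtracking Flow (NBF) formulation.** Add to GG-Hop, for each $k\ne1$, a flow satisfying (5)–(8) with $M=\{k\}$.

Model LF is the flow version of the layered graph model of [10], adapted to optional vertices and given a commodity for every vertex. Both LF and NBF are multicommodity formulations with $O(hn|E|)$ variables and constraints. They differ only in (8), which applies 2-cycle elimination to each commodity.

## 3. DOMINANCE RESULTS

An *$N$-cover* $H'$ of $H$ has $N$ copies of each vertex. For each edge $ij$ of $H$, it has a perfect matching between the copies of $i$ and those of $j$. All labels, including marks, are copied. We obtain an instance $G'$ by adding a single root adjacent to all copies of the neighbours of 1, and we also call $G'$ an $N$-cover of $G$.

Let $\pi:H'\to H$ be the projection. A *lift* of a homomorphism $\varphi$ from a tree into $H$ is a homomorphism $\varphi'$ into $H'$ with $\pi\circ\varphi'=\varphi$. The image of one node can be chosen freely among $N$ copies, and this choice determines the lift. Hence there are exactly $N$ lifts, and two of them that agree at one node coincide. The *average* of an assignment $\omega'$ on $H'$ is defined by

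$$\omega(\varphi,\lambda)=\frac1N\sum_{\varphi'\text{ lift of }\varphi}\omega'(\varphi',\lambda).$$

We first show that local formulations are preserved by averaging. We then show that all rational points of our relaxations are averages of trees.

**Proposition 1.** *If $\omega'$ satisfies a local formulation on an $N$-cover of $G$, then its average $\omega$ satisfies the same formulation on $G$.*

**Proof.** Fix $i\ne1$ and let $g_1,\dots,g_N$ be the lifts of $\eta_i$. Suppose that $g_s$ sends the root of $U_i$ to the copy $i'$ of $i$. The map $\pi$ is a bijection on each neighbourhood. Therefore, replacing each walk from $i$ by its lift from $i'$ defines an isomorphism $\theta:U_i\to U_{i'}$ of rooted labelled trees. By uniqueness of lifts, $g_s=\eta_{i'}\circ\theta$. Constraint (4) at $i'$ and invariance under isomorphisms give

$$g_s^*\omega'=\theta^*(\eta_{i'}^*\omega')\in C(U_i).$$

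For any figure $\psi$ of $U_i$, the maps $g_s\circ\psi$ are $N$ distinct lifts of $\eta_i\circ\psi$, so they are all of its lifts. It follows that $\eta_i^*\omega=\frac1N\sum_s g_s^*\omega'$. This assignment belongs to $C(U_i)$ by convexity. ■

**Proposition 2.** *Let $M\subseteq V\setminus\{1\}$, let $X\in P(G)$, and let $f$ satisfy (5)–(8). If $X$ and $f$ are rational, then some $N$-cover $G'$ contains an $M$-simple admissible tree $T'$ with exactly $Nx^p_{ij}$ copies of $(i,j)$ in position $p$, for all $(i,j)\in A$ and all $p$.*

**Proof.** Choose $N$ such that $NX$ and $Nf$ are integer. We build $T'$ first and the cover afterwards. Every node of $T'$ has a *type* in $V$, and the root is the only node of type 1. Some of the other nodes are declared *active*. The tree is built by increasing depth, so that the following properties hold.

(a) At depth $p$ there are $Nx^p_{ij}$ nodes of type $j$ whose parent has type $i$, and $Nf^p_{ij}$ of them are active.

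(b) The neighbours of any node other than the root have pairwise distinct types.

(c) The parent of an active node is active or is the root. An active node has at most one active child, and it has none if its type is in $M$.

Depth 1 is prescribed by (a). Suppose that depth $p<h$ has been built, and consider its nodes of a type $i$.

We first attach the active children. If $i\in M$, none is required, by (6). Otherwise, let $m=N\sum_lf^p_{li}$ be the number of active nodes under consideration. By (7), exactly $m$ active children are required. Declare a child of type $j$ compatible with each of the $m$ nodes whose parent is not of type $j$. A set of children of a single type has at least as many compatible nodes as members, by (8). A set containing two types is compatible with all $m$ nodes. By Hall's theorem there is a perfect matching, and we attach the children accordingly.

We now attach the inactive children of each type $j$. There are $N\sum_{l\ne j}x^p_{li}$ nodes of type $i$ at depth $p$ whose parent is not of type $j$. Exactly $Nf^{p+1}_{ij}$ of them have received a child of type $j$. By (2), at least $N(x^{p+1}_{ij}-f^{p+1}_{ij})$ have not. We give one inactive child of type $j$ to that many of them. Properties (a)–(c) are preserved.

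By (1), the final tree has at most $N$ nodes of each type $i\ne1$. Add isolated nodes so that there are exactly $N$. By (b), for each edge $ij$ of $H$, the edges of $T'$ between types $i$ and $j$ form a matching. Complete it arbitrarily to a perfect matching, and add the missing root edges. This gives an $N$-cover containing $T'$, and $T'$ is admissible by (3).

By (c), the active nodes of a branch, if any, form a single path. By (6) and (c), a node whose type is in $M$ is active and is the last node of this path. Hence $T'$ is $M$-simple. ■

When $M=\emptyset$, the flow $f=0$ satisfies (5)–(8), so Proposition 2 applies to every rational point of $P(G)$. We can now prove the two main results.

**Proposition 3.** *The GG-Hop model dominates every valid local formulation.*

**Proof.** Let $X$ be a vertex of $P(G)$, which is rational. Apply Proposition 2 with $M=\emptyset$. Since the formulation is valid on $G'$, it is satisfied by an assignment $\omega'$ whose hop vector is that of $T'$. By Proposition 1, the average of $\omega'$ satisfies the formulation on $G$, and its hop vector is $X$. The accepted vectors form a convex set, which therefore contains $P(G)$. ■

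Because GG-Hop is itself local and valid, it is the strongest member of the class. Propositions 1–5 of [4] are special cases, and inequalities (43), (44) and (46) of [4] are redundant for its relaxation. The proof also covers formulations that are valid only for trees spanning a set of terminals recorded in the labels. Indeed, it can be applied to the face of $P(G)$ on which $y_t=1$ for every terminal $t$, and $T'$ then contains all copies of the terminals.

**Proposition 4.** *The NBF model dominates every multicommodity formulation with valid local blocks.*

**Proof.** Fix $k\ne1$ and let $M=\{k\}$. The pairs $(X,f)$ with $X\in P(G)$ that satisfy (5)–(8) form a rational polytope. For each of its vertices, Proposition 2 gives an admissible tree $T'$ in a cover, in which no branch contains two copies of $k$. The block of commodity $k$ accepts the hop vector of $T'$. By Proposition 1, it accepts $X$ on $G$. By convexity, it accepts the whole projection of the polytope onto $X$. A point of NBF belongs to this projection for every $k$, and the blocks share only $X$. ■

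Some models also discard the trees in which a leaf other than the root has zero revenue. Call an admissible tree *pruned* if it has no such leaf. For $i\ne1$ with $r_i=0$ and $p=1,\dots,h-1$, pruned trees satisfy

$$\sum_l x^p_{li}\le\sum_j x^{p+1}_{ij}, \tag{9}$$

$$x^p_{li}\le\sum_{j\ne l}x^{p+1}_{ij},\qquad (l,i)\in A. \tag{10}$$

Inequalities (9) are inequalities (45) of [4], and (10) is the mirror image of (2). These two local families capture everything that a local formulation can gain from pruning.

**Proposition 5.** *The GG-Hop model with (9) and (10) dominates every local formulation that accepts all pruned trees on all instances.*

**Proof.** As in Proposition 3, it suffices to show that the tree of Proposition 2, with $M=\emptyset$ and $f=0$, can be chosen pruned when $X$ satisfies (9) and (10).

Let $r_i=0$ and $p<h$. We first match each node of type $i$ at depth $p$ to one of the required children, of a type different from that of its parent. Hall's condition holds by (10) for a set of nodes with a single parent type. Any other nonempty set is compatible with all the children, and the condition then holds by (9). The remaining children are attached by means of (2), as before. By (3), no node of zero revenue has depth $h$. ■

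## 4. COMPARISON OF THE BOUNDS

We write $z_{\rm GG}$, $z_{\rm LF}$ and $z_{\rm NBF}$ for the optimal values of the relaxations, with the budget constraint included. A *route* is a non-backtracking walk in $(V,A)$ that starts at the root and has between 1 and $h$ arcs. A walk *uses* the pair $(a,p)$ if its $p$th arc is $a$. By property (b), the path from the root to any other node of $T'$ projects to a route, and distinct nodes of one branch give distinct routes.

### 4.1. Layered and Non-Backtracking Flows

The flow variables of NBF can be replaced by cuts, which allows the model to be used within a branch-and-cut algorithm on the variables of GG-Hop.

**Proposition 6.** *A vector $X\in P(G)$ extends to a solution of NBF if and only if*

$$\sum_{(a,p)\in Z}x^p_a\ge y_k \tag{11}$$

*for every $k\ne1$ and every set $Z$ of pairs such that each route ending at $k$ uses a pair of $Z$. These inequalities can be separated by one maximum flow computation per vertex.*

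**Proof.** For necessity, fix $k$. By convexity we may assume that $X$ and the flow of commodity $k$ are rational. Apply Proposition 2 with $M=\{k\}$. The $Ny_k$ nodes of type $k$ lie in distinct branches, so their paths from the root are arc-disjoint. Each path contains a copy of a pair of $Z$, which gives (11).

For sufficiency, form a digraph with a node of capacity $x^p_{ij}$ for each pair $((i,j),p)$ with $i\ne k$. Join $((l,i),p)$ to $((i,j),p+1)$ whenever $j\ne l$. The sources are the pairs leaving the root and the sinks are the pairs entering $k$. The paths from a source to a sink are the routes that visit $k$ only at their end, and every route ending at $k$ has such a prefix. By (11) and the max-flow min-cut theorem, there is a flow of value $y_k$. It saturates the sinks, whose total capacity is $y_k$. The amounts of flow through the nodes therefore satisfy (5)–(8). If the maximum flow is smaller than $y_k$, a minimum cut gives a violated inequality. ■

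To separate LF from NBF we use the following structure. A *$\gamma$-system* is a simple bipartite graph on $\mathcal A\cup\mathcal B$ with these properties.

- Vertices of $\mathcal A$ have degree $D$, vertices of $\mathcal B$ have degree $d\ge2$, and $|\mathcal A|\le|\mathcal B|$.
- The edges are partitioned into matchings of a common size $\sigma\ge d$, indexed by a set $K$ of colours. We write $K_\beta$ for the set of the $d$ colours at $\beta\in\mathcal B$.
- Each $\alpha\in\mathcal A$ has a set $J_\alpha\subseteq K$ with $|J_\alpha|\le D/\gamma$, such that $|K_\beta\setminus J_\alpha|\le d/\gamma$ for every edge $\alpha\beta$.

Counting edges gives $D|\mathcal A|=d|\mathcal B|=\sigma|K|$.

Two families are known. Zosin and Khuller [18] take $|K|=q^2$, with $q\ge3$, and let $\mathcal A$ and $\mathcal B$ consist of the subsets of $K$ of sizes $q$ and $q+1$. Adjacency is inclusion, the colour of an edge is the added element, and $J_\alpha=\alpha$. Here $d=q+1$ and $\gamma=q-1$. Li and Laekhanukit [13, Sections 3 and 4] construct arbitrarily large systems with $\gamma=\Omega(|\mathcal B|^{0.0418})$. In their construction $\sigma=D\ge d$.

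**Proposition 7.** *Every $\gamma$-system yields an instance with $h=3d+1$ and $n=O(d^2|\mathcal B|)$ on which $z_{\rm LF}\ge(\gamma/4)\,z_{\rm NBF}>0$. In particular, $z_{\rm LF}/z_{\rm NBF}$ is at least $(h-7)/12$ on one infinite family of instances, and is $\Omega(n^{0.013})$ on another.*

**Proof.** *The instance.* Start with the root, the vertices of $\mathcal A$ and those of $K$. Join the root to each $\alpha\in\mathcal A$ by an edge of cost $D/d$. For each $\beta\in\mathcal B$, let $\alpha_1,\dots,\alpha_d$ be its neighbours, let $t_s$ be the colour of $\alpha_s\beta$, and add the following.

- Three vertices $u_\beta,v_\beta,w_\beta$, an edge $u_\beta v_\beta$ of cost 0, and an edge $v_\beta w_\beta$ of cost 1.
- For each $s$, an *upper path* of $d+s-1$ edges from $\alpha_s$. It ends at $v_\beta$ if $d-s$ is even, and at $u_\beta$ otherwise.
- For each $s$, a *lower path* of $d$ edges from $w_\beta$ to $t_s$.

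These paths have cost zero and their interior vertices are new. The vertices of $K$ have revenue 1 and all others have revenue 0. Set $h=3d+1$ and $b=2|K|/d$. Since $|K|\le|\mathcal B|$, we have $n=O(d^2|\mathcal B|)$. Any single vertex of $K$ can be reached within $h$ hops at cost $D/d+1\le b$, so $z_{\rm NBF}>0$.

*The bound of LF.* Define a walk $W_{\beta,s}$ as follows. It goes from the root to $\alpha_s$ and follows upper path $s$, whose last arc has position $d+s$. It then makes $d-s$ moves back and forth on $u_\beta v_\beta$, which bring it to $v_\beta$ after $2d$ arcs. Finally it goes to $w_\beta$ and follows the lower path to $t_s$. This walk has $h$ arcs. Set $x^p_a=1/\sigma$ if some $W_{\beta,s}$ uses $(a,p)$, and $x^p_a=0$ otherwise.

On the edge $u_\beta v_\beta$ there is exactly one used pair in each position $d+s+1$, for $s=1,\dots,d-1$. It leaves the end of upper path $s$, so the last arc of that path ensures (2) for this pair. The last arc of upper path $d$ ensures (2) for $(v_\beta,w_\beta)$. For all other pairs, (2) follows from the preceding arc of the walk. Constraints (3) also hold.

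For each $k\ne1$, we now give walks from the root that visit $k$ only at their end, share no pair, and together contain all used pairs entering $k$. Sending $1/\sigma$ along each of them satisfies (5)–(7).

- If $k\in K$, take the $\sigma$ walks $W_{\beta,s}$ with $t_s=k$. They share no pair because each colour class is a matching. Thus $y_k=1$.
- If $k\in\{u_\beta,v_\beta\}$, take each walk $W_{\beta,s}$ that visits $k$, and stop it at its first visit. This occurs at the end of upper path $s$ or one move later. These walks start with distinct root arcs, and their moves on $u_\beta v_\beta$ have distinct positions. Thus $y_k\le d/\sigma\le1$.
- Any other vertex is entered by exactly one used pair, and we take a prefix of one walk. Thus $y_k=1/\sigma$.

Hence (1) holds as well. The cost of $X$ is $(|\mathcal A|D/d+|\mathcal B|)/\sigma=2|K|/d=b$, and so $z_{\rm LF}=|K|$.

*The bound of NBF.* Consider a route ending at $t\in K$. It uses a root arc, an edge $v_\beta w_\beta$, an upper path and a lower path. Being non-backtracking, it traverses completely each such path that it enters. Three traversals would give at least $3d+2>h$ arcs, so there are exactly two. The route therefore follows upper path $s$ of some $\beta$ with $t\in K_\beta$, proceeds directly to $w_\beta$, and follows the lower path to $t$. It uses $(v_\beta,w_\beta)$ in position $p(s)$, where $p(s)=d+s+1$ if $d-s$ is even and $p(s)=d+s+2$ otherwise. At most two values of $s$ give the same position.

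Let $Z_t$ consist of the pairs $((1,\alpha),1)$ with $t\in J_\alpha$, and of the pairs $((v_\beta,w_\beta),p(s))$ with $t\in K_\beta\setminus J_{\alpha_s}$. Every route ending at $t$ uses a pair of $Z_t$. A pair of the first kind belongs to at most $D/\gamma$ of the sets $Z_t$, and a pair of the second kind belongs to at most $2d/\gamma$ of them. Summing (11) over $t$ gives, for every point of NBF,

$$\sum_{t\in K}y_t\le\frac D\gamma\sum_{\alpha}x_{1\alpha}+\frac{2d}\gamma\sum_\beta x_{v_\beta w_\beta}\le\frac{2d}{\gamma}\sum_{(i,j)\in A}c_{ij}x_{ij}. \tag{12}$$

Hence $z_{\rm NBF}\le 2db/\gamma=4|K|/\gamma$.

For the systems of [18], $h=3q+4$ and $\gamma/4=(h-7)/12$. For those of [13], $d\le|\mathcal A|\le|\mathcal B|$ gives $n=O(|\mathcal B|^3)$, and so $\gamma=\Omega(n^{0.013})$. ■

The same factor applies to the problem of spanning $K$ at minimum cost within $h$ hops. There the LF bound is at most $2|K|/d$, whereas (12) shows that the NBF bound is at least $\gamma|K|/(2d)$.

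### 4.2. GG-Hop and the Dantzig-Fulkerson-Johnson Constraints

The directed DFJ model of [4] contains two exponential families. The *path constraints* require the sum of the $x_{ij}$ along a path of $h+1$ arcs from the root to be at most $h$. The *connectivity constraints* are $x(\delta^-(S))\ge y_k$ for $k\in S\subseteq V\setminus\{1\}$, where $\delta^-(S)$ is the set of arcs entering $S$. Jabrayilov [11] derived inequalities similar to the path constraints from the partial ordering model.

Let $\kappa=\kappa(G,h)$ be the largest number of routes having the same first arc and the same last vertex. For example, $\kappa=1$ if $h=2$ or if $H$ has no cycle of length at most $2h-2$. On a complete graph with $n\ge3$ and $h=3$, we have $\kappa=n-2$.

**Proposition 8.** *Every $X\in P(G)$ satisfies the path constraints and*

$$\kappa\,x(\delta^-(S))\ge y_k,\qquad k\in S\subseteq V\setminus\{1\}. \tag{13}$$

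*For every $G$ and $h$, there are revenues for which $\kappa$ cannot be replaced by a smaller number. Hence GG-Hop implies the connectivity constraints for all revenues if and only if $\kappa=1$.*

**Proof.** Impose the path constraint on every non-backtracking walk of $h+1$ arcs from the root, counting arcs with multiplicity. This family is local, since each constraint can be written at the second vertex of its walk. It is valid, since an arborescence containing all arcs of such a walk has depth greater than $h$. It is therefore implied, by Proposition 3.

For (13), we may assume that $X$ is rational and take $T'$ from Proposition 2 with $M=\emptyset$. Each branch contains at most $\kappa$ nodes of type $k$. At least $Ny_k/\kappa$ branches therefore contain such a node, and each of them contains a copy of an arc of $\delta^-(S)$. This proves (13).

For tightness, choose a root arc and a vertex $k$ attaining $\kappa$. Set $r_k=1$ and all other revenues to zero. Let $\mathcal R$ be the set of nonempty prefixes of the $\kappa$ routes, and let $\varepsilon=1/|\mathcal R|$. Define $x^p_{ij}$ as $\varepsilon$ times the number of members of $\mathcal R$ that have $p$ arcs and end with $(i,j)$. For $p\ge2$, deleting the last arc maps these members injectively to members that end with an arc $(l,i)$, $l\ne j$. This gives (2). Constraints (1) hold by the choice of $\varepsilon$. Constraints (3) hold because members with $h$ arcs end at $k$. For $S=V\setminus\{1\}$ we obtain $x(\delta^-(S))=\varepsilon$ and $y_k=\kappa\varepsilon$. ■

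By contrast, no finite factor works for the MTZ model of [4] when $H$ contains a cycle. Setting $x_{ij}=y_i=u_i=1/2$ along a directed cycle of $H$, and zero elsewhere, satisfies its constraints without using any root arc.

The parameter $\kappa$ also measures the distance from GG-Hop to an ideal formulation. Let $z^*$ be the maximum revenue over the convex hull of the hop vectors of admissible trees, intersected with the budget constraint.

**Proposition 9.** *On every instance,*

$$z^*\le z_{\rm GG}\le\frac{z^*}{1-e^{-1/\kappa}}\le(\kappa+1)z^*.$$

*For every $G$ and $h$, there are costs, revenues and a budget for which $z_{\rm GG}\ge\kappa z^*>0$.*

**Proof.** The first inequality is immediate, and the last follows from $e^{1/\kappa}\ge1+1/\kappa$. For the middle one, we use independent randomized rounding. Let $X$ be a vertex of $P(G)$, and take $T'$ from Proposition 2 with $M=\emptyset$. For each neighbour $a$ of the root of $G$, independently choose one of its $N$ copies uniformly at random. If this copy is a child of the root in $T'$, keep its branch. Project the kept branches to $G$ and take a breadth-first arborescence $T$ of their union. No vertex is deeper in $T$ than any of its kept copies, so $T$ is admissible.

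Each arc of $T'$ is kept with probability $1/N$. The expected cost of $T$ is therefore at most $\sum c_{ij}x_{ij}$. Fix $k\ne1$, and let $Nm_a$ be the number of nodes of type $k$ in branches that start with a copy of $(1,a)$. Then $\sum_am_a=y_k$, and at least $Nm_a/\kappa$ of these branches contain a node of type $k$. Hence

$$\Pr[k\in T]\ge1-\prod_a\Big(1-\frac{m_a}{\kappa}\Big)\ge1-e^{-y_k/\kappa}\ge(1-e^{-1/\kappa})\,y_k,$$

where the last step uses concavity and $y_k\le1$. Write an optimal point of GG-Hop as a convex combination of vertices of $P(G)$, and mix the corresponding distributions. The expected hop vector respects the budget and has revenue at least $(1-e^{-1/\kappa})z_{\rm GG}$.

For the final statement, take the revenues and the point constructed in Proposition 8. Give cost 1 to the root edges and cost 0 to the others, and set $b=\varepsilon$. Then $z_{\rm GG}\ge\kappa\varepsilon$. Every tree containing $k$ costs at least 1, and a shortest path to $k$ costs exactly 1, so $z^*=\varepsilon$. ■

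## 5. CONCLUSIONS

We have shown that the dominance of GG-Hop over the MTZ model extends to every local formulation that is valid on all instances. A formulation can therefore improve on GG-Hop only by using nonlocal information or by discarding admissible trees. When the discarded trees are those with unprofitable leaves, inequalities (9) and (10) give the best possible local improvement. Among multicommodity formulations with valid local blocks, NBF is the strongest, and it can improve the layered graph bound by a polynomial factor without increasing the order of the model size.

These results do not cover models whose coefficients depend on $n$ or $b$, or models in which the commodities share path variables. The instances of Proposition 7 are worst-case constructions with growing hop limit, and we have not performed computational tests. The effect of inequalities (11) on benchmark instances remains to be measured.
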